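# A Kadec–Klee space with no equivalent Kadec norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a closed subspace of $\ell_\infty$ which has the Schur property and admits no equivalent Kadec norm. Thus all its equivalent norms are (sequentially) Kadec–Klee, but for none of them do the weak and norm topologies agree on the unit sphere. The space has an equivalent midpoint locally uniformly rotund norm, so Troyanski's renorming theorem becomes false when nets are replaced by sequences. The space is not $\sigma$-fragmentable, and its weak and norm Borel sets differ. The same method gives a Schur space with a Kadec norm and no equivalent strictly convex norm.

*Mathematics Subject Classification:* 46B03, 46B20, 46B26.

## 1. Introduction and main result

A norm is *Kadec* if the weak and norm topologies coincide on its unit sphere. It is *Kadec–Klee* if these topologies have the same convergent sequences there. Renorming theory relies on the first notion. In 1977, Edgar [E] showed that a space with a Kadec norm has the same weak and norm Borel sets. In 1985, Troyanski [Tr] proved that a space admitting a Kadec norm and a strictly convex norm admits a locally uniformly rotund (LUR) norm; see also [DGZ, Section IV.3]. Optimization relies on the second notion. By theorems of Lau [L] and Konjagin [K], nearest points to all closed sets exist generically exactly in the reflexive spaces with Kadec–Klee norm. Fabian and Revalski [FR] characterized the same spaces by a variational principle with a single parabola.

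Just before suggesting an extension to non-reflexive spaces, Fabian and Revalski observe that the two notions agree in Asplund spaces [FR, Remark 9]. By [BFT] they agree whenever the space contains no copy of $\ell_1$. On $\ell_1$, the norm $\max\{|x_1|,\sum_{n>1}|x_n|\}$ is Kadec–Klee and not Kadec, but a renorming removes this defect. So one may ask whether every space with a Kadec–Klee norm has an equivalent Kadec norm.

The classical spaces without a Kadec norm do not decide this. Indeed, $\ell_\infty$ (see [DGZ, Section II.7]) and Haydon's examples built on trees [H1, H2] have no Kadec–Klee norm either, and the same holds for the recent consistent example of [MSZ]. We show that the answer is negative even if every weakly convergent sequence in the space converges in norm. We know of no earlier space separating the two renorming properties.

**Theorem 1.** *There is a closed subspace $X$ of $\ell_\infty$ with the following properties.*

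*(i) $X$ has the Schur property. In particular, every equivalent norm on $X$ is Kadec–Klee.*

*(ii) No equivalent norm on $X$ is Kadec.*

*(iii) $X$ is not $\sigma$-fragmentable, and it contains a bounded norm-closed (hence weakly sequentially closed) set which is not weakly Borel.*

*(iv) $X$ has an equivalent midpoint locally uniformly rotund norm.*

All spaces are real. The *Schur property* means that weakly null sequences are norm null; the spaces $\ell_1(\Gamma)$ have it. A norm is *midpoint locally uniformly rotund* (MLUR) if $\|x\pm y_j\|\to\|x\|$ implies $\|y_j\|\to0$. LUR norms are MLUR, and MLUR norms are strictly convex. A space is *$\sigma$-fragmentable* [JNR] if, for every $\varepsilon>0$, it is a countable union of sets in each of which every nonempty subset has a nonempty relatively weakly open part of diameter less than $\varepsilon$. The only renorming result used in the proofs is that each $c_0(\Gamma)$ has an equivalent LUR norm [DGZ, Section II.7].

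We shall use the following construction twice. A *letter* is a pair $(n,i)$ of integers with $1\le i\le n$, and $n$ is its *label*. A *word* is a sequence of letters indexed by a countable ordinal. We write $s\le t$ if $s$ is an initial segment of $t$, and $s\wedge t$ for the longest common initial segment. A *node* is a word of successor length. For a node $s=t^\frown(n,i)$ we put $s^-=t$ and $\operatorname{lab}(s)=n$. The *block* of $s$ is the finite set
$$G(t,n)=\{t^\frown(n,1),\dots,t^\frown(n,n)\}.$$

Let $T$ be a nonempty set of words which contains all initial segments of its members and the blocks of all its nodes. From now on, nodes are taken in $T$. Assume that each node $s$ is given a set $C(s)\subset\{r\in T;\ r\ge s\}$ so that:

(C1) $s\in C(s)$, and $q\in C(s)$ whenever $s\le q\le r$ and $r\in C(s)$;

(C2) if a node $s'\ne s$ lies in $C(s)$, then $C(s)$ contains $C(s')$ and the block of $s'$.

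A node *separates* two words if it is an initial segment of exactly one of them. A set $S$ of nodes divides $T$ into *cells*: two words are in the same cell if no member of $S$ separates them. For $x$ in the space $c_{00}(T)$ of finitely supported functions, let $P_Sx$ assign to each cell the sum of the values of $x$ on it. Clearly,
$$\|P_Sx\|_1\le\|P_{S'}x\|_1\le\|x\|_1\quad\text{if }S\subset S'.\tag{1}$$

Call $S$ *hereditary* if $s\in S$ whenever $C(s)\cap S\neq\emptyset$. By (C1),
$$S\text{ hereditary and }s\notin S\ \Longrightarrow\ C(s)\cup\{s^-\}\text{ lies in one cell of }S.\tag{2}$$
The *width* of $S$ is the supremum of $\#(S\cap G)$ over all blocks $G$. Put $w_k=\frac1{k(k+1)}$ and
$$p_k(x)=\sup\{\|P_Sx\|_1;\ S\text{ hereditary of width}\le k\},\qquad \|x\|=\sum_{k=1}^\infty w_kp_k(x).\tag{3}$$

The *hull* of a finite set $F$ of nodes is $\{s;\ C(s)\cap F\ne\emptyset\}$. It is the smallest hereditary set containing $F$, and it is a union of $\#F$ countable well-ordered chains. The supremum in (3) is attained at such a hull. Indeed, the support of $x$ has only finitely many partitions, and we may keep from $S$ just one separating node for each separated pair in the support. A chain has width at most one, so $p_k(x)=\|x\|_1$ for large $k$. Hence (3) defines a norm.

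Let $X_T$ be the completion. The seminorms $p_1\le p_2\le\cdots$ extend continuously to $X_T$. The series in (3) still gives the norm, because $x\mapsto(w_kp_k(x))_k\in\ell_1$ is 1-Lipschitzian.

Let $\delta_t$, $t\in T$, be the unit vectors of $c_{00}(T)$. Using hulls of single nodes we get
$$\|\delta_t\|=1,\qquad\|\delta_r-\delta_t\|=2\quad(r\ne t).\tag{4}$$
In the same way, if $s$ is a node or the empty word, then $\chi_s(x)=\sum_{t\ge s}x(t)$ extends to a functional of norm one on $X_T$.

**Lemma.** *(a) Every sequence in $X_T$ has a subsequence $(x_j)$ for which there is an operator $P$ from $X_T$ into some $\ell_1(\Gamma)$ with $\|P\|\le2$ and $\liminf_j(\|Px_j\|_1-\|x_j\|)\ge0$. Consequently, $X_T$ has the Schur property.*

*(b) Put $H_n=1+\frac12+\dots+\frac1n$. For every block $G(t,n)\subset T$ and every $\xi\in X_T^*$,*
$$\sum_{s\in G(t,n)}\ \sup_{r\in C(s)}|\xi(\delta_r-\delta_t)|\le 2H_n\|\xi\|.$$

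*(c) For all $x\in X_T$, $d\in\mathbb N$ and $\varepsilon>0$ there is $m$ with $p_{m+d}(x)<p_m(x)+\varepsilon$.*

*Proof.* (a) We may assume that all $x_j$ are finitely supported. Choose $K_j$ with $\sum_{k>K_j}w_kp_k(x_j)<1/j$. For $k\le K_j$, let $S_{j,k}$ be the hull of a finite set, of width at most $k$, at which $p_k(x_j)$ is attained. For $k>K_j$ put $S_{j,k}=\emptyset$. All these sets are countable. Passing to a subsequence, we may assume that for each $k$ the indicators of $S_{j,k}$ converge pointwise to the indicator of a set $S_{\infty,k}$. This set has width at most $k$.

From each of the finitely many chains generating $S_{j,k}$, take the shortest node outside $S_{\infty,k}$, if there is one. We obtain a finite set $M_{j,k}$. By (C1), every member of $S_{j,k}\setminus S_{\infty,k}$ lies in $C(s)$ for some $s\in M_{j,k}$. Let $F_j$ be the union of the blocks meeting $\bigcup_kM_{j,k}$; it is finite. Passing to a further subsequence, we arrange that
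$$S_{l,k}\cap F_j=S_{\infty,k}\cap F_j\quad\text{whenever }l>j\text{ and }k\le K_j.\tag{5}$$

Fix $k$. We claim that a block $G$ meets at most one of the sets $S_{j,k}\setminus S_{\infty,k}$. Let $r\in G\cap(S_{j,k}\setminus S_{\infty,k})$ and $l>j$. Then $k\le K_j$, and $r\in C(s)$ for some $s\in M_{j,k}$. If $r=s$, then $G\subset F_j$, and (5) gives $G\cap S_{l,k}\subset S_{\infty,k}$. If $r\ne s$, then $G\subset C(s)$ by (C2), while $s\notin S_{l,k}$ by (5). As $S_{l,k}$ is hereditary, it misses $G$. The claim follows.

So the hereditary set $S^k=\bigcup_jS_{j,k}$ has width at most $2k$. Put $Px=(w_kP_{S^k}x)_k$. Since $w_k=2(w_{2k}+w_{2k+1})$,
$$\|Px\|_1\le\sum_kw_kp_{2k}(x)\le2\|x\|.$$
By (1), $\|Px_j\|_1\ge\|x_j\|-1/j$. If $(x_j)$ is weakly null, then $(Px_j)$ is weakly null in $\ell_1(\Gamma)$, hence norm null. This proves the Schur property.

(b) Pick $r_s\in C(s)$ and $\theta_s=\pm1$ for $s\in G(t,n)$, and put $z=\sum_s\theta_s(\delta_{r_s}-\delta_t)$. If $S$ is hereditary, then by (2) the map $P_S$ kills every term with $s\notin S$. Hence $p_k(z)\le2\min\{k,n\}$, and so $\|z\|\le2H_n$. Now apply $\xi$ and take the supremum over all choices.

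(c) Otherwise $p_{1+ld}(x)\ge l\varepsilon$ for all $l$, and the series in (3) diverges. ∎

*Proof of Theorem 1.* Let $\Lambda$ be the set of words in which no label occurs twice and infinitely many labels do not occur at all. It has cardinality $\mathfrak c$. For a node $s\in\Lambda$ put
$$C(s)=\{r\in\Lambda;\ r\ge s\text{ and all labels of }r\text{ after }s\text{ exceed }\operatorname{lab}(s)\}.$$
Conditions (C1) and (C2) are immediate. We take $X=X_\Lambda$, so (i) follows from the Lemma. The rest takes five steps.

`Step 1.` We embed $X$ isometrically into $\ell_\infty$. Given $g:\Lambda\to[-1,1]$, call a node $s$ *active* if $g$ is not constant on $C(s)\cup\{s^-\}$. We claim that if every block contains at most $k$ active nodes, then
$$\sum_tg(t)x(t)\le p_k(x)\quad\text{for all }x\in c_{00}(\Lambda).\tag{6}$$

The set of active nodes is hereditary by (C1) and (C2). So it suffices to show that $g$ is constant on its cells. This reduces to showing that $g(r)=g(q)$ whenever $q\le r$ and no active node $s$ satisfies $q<s\le r$. We use induction on the length of $r$. If $r\neq q$, let $s$ be the node of least label with $q<s\le r$. Then $r\in C(s)$, so $g(r)=g(s^-)$. Since $q\le s^-<r$, the induction hypothesis applies, and (6) is proved.

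For $N\in\mathbb N$ and $t\in\Lambda$, let $\rho_N(t)$ be the finite word obtained by deleting all letters with label greater than $N$. Define a linear map of finite rank by $Q_N\delta_t=\delta_{\rho_N(t)}$. We show that, for $x\in c_{00}(\Lambda)$ and $k\in\mathbb N$,
$$p_k(Q_Nx)\le p_k(x),\quad\text{with equality for all large }N.\tag{7}$$

Let $S$ be hereditary of width at most $k$, and let $h:\Lambda\to[-1,1]$ be constant on its cells. Put $g=h\circ\rho_N$ and consider a node $s=t^\frown(n,i)$. If $n>N$, then $\rho_N$ is constant on $C(s)\cup\{t\}$, so $s$ is not active. If $n\le N$, then $\rho_N$ maps $C(s)$ into $C(\rho_N(t)^\frown(n,i))$. By (2), $s$ can then be active only if $\rho_N(t)^\frown(n,i)\in S$. Thus (6) applies to $g$. Taking the supremum over $h$ and $S$ gives the inequality in (7).

For the equality, let $p_k(x)$ be attained at the hull $S$ of a finite set. Here $S$ is finite, because the nodes $s$ with $s'\in C(s)$ have distinct labels not exceeding $\operatorname{lab}(s')$. Let $E$ consist of the support of $x$ and of the words $s,s^-$ with $s\in S$. Take $N$ greater than $\operatorname{lab}(s)$ for all $s\in S$, and so large that
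$$\rho_N(q)\le\rho_N(r)\iff q\le r\qquad(q,r\in E).\tag{8}$$
For (8) it is enough that the letters of $q$ and $r$ immediately following $q\wedge r$ are not deleted.

Since $\rho_N$ is injective on $E$, the set $\rho_N(S)$ has width at most $k$. It is also hereditary. Indeed, let $s'\in S$ and $\rho_N(s')\in C(\sigma)$. Let $s\le s'$ be the node ending with the last letter of $\sigma$, so that $\rho_N(s)=\sigma$. Each letter of $s'$ after $s$ either has label greater than $N$ or occurs in $\rho_N(s')$ after $\sigma$. Hence $s'\in C(s)$, and so $s\in S$. Finally, (8) gives $\|P_{\rho_N(S)}Q_Nx\|_1=\|P_Sx\|_1$. This proves (7).

Consequently $\|Q_N\|\le1$, and $\|x\|=\sup_N\|Q_Nx\|$ for all $x\in X$. As every $Q_N$ has finite rank, the norm of $X$ is the supremum of countably many functionals. So $X$ is isometric to a subspace of $\ell_\infty$.

`Step 2.` Identify $t\in\Lambda$ with $\delta_t$, and give $\Lambda$ the weak topology of $X$. Each $C(s)$ is open. Indeed, with $n=\operatorname{lab}(s)$,
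$$C(s)=\{r\in\Lambda;\ \chi_s(\delta_r)=1\text{ and }Q_n\delta_r=Q_n\delta_s\},$$
and both $\chi_s$ and $Q_n$ are continuous on $\Lambda$ with finitely many values. Since $H_n/n\to0$, part (b) of the Lemma gives the following fact.

$(*)$ *If $U$ is a neighbourhood of $t\in\Lambda$, then for every sufficiently large label $n$ not occurring in $t$ there are at least two nodes $s\in G(t,n)$ with $C(s)\subset U$.*

In particular, $\Lambda$ has no isolated points.

Now let $U\subset\Lambda$ be nonempty and open, and let $U_1,U_2,\dots$ be dense open subsets of $\Lambda$. We choose nodes $s_\beta$ indexed by finite sequences $\beta$ of zeros and ones. Start with $C(s_\emptyset)\subset U$. If $\beta$ has length $l-1$, pick $t\in C(s_\beta)\cap U_l$. By $(*)$ there are distinct $s_{\beta0},s_{\beta1}$ in one block $G(t,n)$ such that
$$C(s_{\beta0})\cup C(s_{\beta1})\subset C(s_\beta)\cap U_l.$$
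We take $n$ so large that at least $l$ labels smaller than $n$ do not occur in $t$. These labels occur in no member of $C(s_{\beta0})\cup C(s_{\beta1})$.

Along any infinite sequence of zeros and ones, the union of the nodes $s_\beta$ is therefore a word which repeats no label and omits infinitely many. It belongs to $\Lambda$ and to all the corresponding sets $C(s_\beta)$. Different sequences give different words. Call the set of these $\mathfrak c$ words a *limit set*. We have shown that $U\cap\bigcap_lU_l$ contains a limit set. In particular, $\Lambda$ is a Baire space.

`Step 3.` We prove (ii) and (iii). Let $|||\cdot|||$ be an equivalent norm on $X$. The function $t\mapsto|||\delta_t|||$ is lower semicontinuous on the Baire space $\Lambda$, so it is continuous at some $t$. Take a net $r_\alpha\to t$ with $r_\alpha\ne t$. Then $\delta_{r_\alpha}\to\delta_t$ weakly and $|||\delta_{r_\alpha}|||\to|||\delta_t|||$, while $\|\delta_{r_\alpha}-\delta_t\|=2$ by (4). After normalizing, we see that $|||\cdot|||$ is not Kadec.

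If $\Lambda=\bigcup_lA_l$, then some $A_l$ is dense in a nonempty open set $U$. The set $A_l\cap U$ has no isolated points, so all its nonempty relatively open subsets have diameter 2. Hence $X$ is not $\sigma$-fragmentable.

A limit set is determined by countably many nodes, so there are at most $\mathfrak c$ limit sets. By transfinite recursion, choose two previously unchosen points from each of them, and put only the first into $B$. Then both $B$ and $\Lambda\setminus B$ meet every limit set. By Step 2, neither contains a set of the form $U\cap\bigcap_lU_l$. Thus $B$ lacks the Baire property in $\Lambda$, and so it is not weakly Borel in $X$. It is bounded and norm-closed by (4).

`Step 4.` We prepare an estimate for (iv). Fix $x'\in c_{00}(\Lambda)$. For $t,t'$ in its support, consider the nodes $s$ with $t\wedge t'<s\le t$ whose label is smaller than those of all earlier nodes in this interval. There are finitely many, since their labels decrease. Let $D$ be the finite set of all nodes so obtained, and put $\beta(y)=\|P_Dy\|_1$.

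Any two of the sets $\{r;\ r\ge s\}$ are nested or disjoint. So each coordinate of $P_D$ is a linear combination of the functionals $\chi_s$, $s\in D\cup\{\emptyset\}$, and $\beta$ extends continuously to $X$. We claim that
$$p_k(y)\le\beta(y)+p_{m+k}(x'+y)+p_{m+k}(x'-y)-2p_m(x')\qquad(y\in X,\ k,m\in\mathbb N).\tag{9}$$

We may assume that $y\in c_{00}(\Lambda)$. Let $p_m(x')$ be attained at $S_0$, and let $S'$ be any hereditary set of width at most $k$. Then $S=S_0\cup S'$ is hereditary of width at most $m+k$.

Suppose that $s'\in S$ separates two points $t,t'$ of the support of $x'$, say $t\wedge t'<s'\le t$. Let $s$ be the node of least label with $t\wedge t'<s\le s'$. Then $s\in D$ and $s'\in C(s)$. Hence $s\in S\cap D$, and $s$ also separates $t$ from $t'$. It follows that each cell of $S\cap D$ contains at most one cell of $S$ meeting the support of $x'$.

Write $a=P_Sx'$ and $P_Sy=b=b'+b''$, where $b'$ is the part of $b$ on the cells meeting this support. The last observation and (1) give
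$$\|b'\|_1\le\|P_{S\cap D}y\|_1+\|b''\|_1\le\beta(y)+\|b''\|_1.$$
Also $\|a+b\|_1+\|a-b\|_1\ge2\|a\|_1+2\|b''\|_1$. Therefore
$$\|P_{S'}y\|_1\le\|b\|_1\le\beta(y)+\|a+b\|_1+\|a-b\|_1-2\|a\|_1.$$
Since $\|a\|_1\ge p_m(x')$, we obtain (9).

`Step 5.` Let $\Gamma$ consist of the nodes of $\Lambda$ and the empty word, and put $\operatorname{lab}(\emptyset)=0$. Define
$$(Rx)(s)=2^{-\operatorname{lab}(s)}\chi_s(x),\qquad s\in\Gamma.$$
No label is repeated in a word, so $R\delta_t\in c_0(\Gamma)$. Hence $R$ is a bounded operator from $X$ into $c_0(\Gamma)$. Take an equivalent LUR norm $|\cdot|$ on $c_0(\Gamma)$, and put
$$|||x|||^2=\|x\|^2+|Rx|^2.$$

Assume that $|||x\pm y_j|||\to|||x|||$. For any seminorm $q$,
$$\tfrac12\big(q(x+y)^2+q(x-y)^2\big)-q(x)^2\ge\tfrac14\big(q(x+y)-q(x-y)\big)^2.$$
Applying this to both summands, we get $\|x\pm y_j\|\to\|x\|$ and $|Rx\pm Ry_j|\to|Rx|$. Thus $Ry_j\to0$, and so $\chi_s(y_j)\to0$ for all $s\in\Gamma$. Moreover, the nonnegative numbers
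$$\Delta_{k,j}=\tfrac12\big(p_k(x+y_j)+p_k(x-y_j)\big)-p_k(x)$$
satisfy $\sum_kw_k\Delta_{k,j}\to0$ as $j\to\infty$.

Fix $k$ and $\varepsilon>0$. By part (c) of the Lemma, find $m$ with $p_{m+k}(x)<p_m(x)+\varepsilon$. Then choose $x'\in c_{00}(\Lambda)$ with $p_{m+k}(x-x')<\varepsilon$. Since $\beta(y_j)\to0$ and $\Delta_{m+k,j}\to0$, inequality (9) yields
$$\limsup_jp_k(y_j)\le2\big(p_{m+k}(x)+\varepsilon\big)-2\big(p_m(x)-\varepsilon\big)\le6\varepsilon.$$
So $p_k(y_j)\to0$ for every $k$. Finally, $p_k(y_j)\le p_k(x)+\Delta_{k,j}$, and hence
$$\limsup_j\|y_j\|\le\sum_{k>K}w_kp_k(x)\quad\text{for every }K.$$
Thus $\|y_j\|\to0$. This proves (iv) and completes the proof of Theorem 1. ∎

Since LUR norms are Kadec, Troyanski's theorem has no sequential version:

**Corollary 1.** *There is a Banach space whose norm is strictly convex and Kadec–Klee, and which admits no equivalent LUR norm.*

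## 2. Concluding remarks and results

We discuss the sharpness of Theorem 1, treat the other hypothesis of Troyanski's theorem, and record the origins of the method.

**Remark 1.** The space $X$ cannot be separable, because separable spaces have equivalent LUR norms [DGZ]. Nor can MLUR in (iv) be replaced by weak local uniform rotundity, because a weakly LUR norm on a Schur space is LUR. See [DK] for a study of the latter phenomenon.

**Remark 2.** (*Other kernels than the squared norm*) Step 3 used only weak lower semicontinuity. Given countably many lower semicontinuous convex functions $\varphi_l:X\to\mathbb R$, their restrictions to $\Lambda$ have a common point of continuity $t$. So there is a net with $\delta_{r_\alpha}\to\delta_t$ weakly and $\varphi_l(\delta_{r_\alpha})\to\varphi_l(\delta_t)$ for all $l$, although $\|\delta_{r_\alpha}-\delta_t\|=2$. Replacing the parabolas of [FR] by other convex perturbations therefore does not restore the Kadec property.

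**Remark 3.** (*Strict convexity*) Theorem 1 shows that a strictly convex Schur space need not have an equivalent Kadec norm. The two properties can be interchanged.

**Theorem 2.** *There is a Banach space $Z$ with the Schur property whose norm is Kadec and which admits no equivalent strictly convex norm.*

*Proof.* Write countable ordinals as $\lambda+j$, where $\lambda$ is zero or a limit and $0\le j<\omega$. Let $\Upsilon$ be the set of words in which every letter in a position $\lambda+j$ has label $2^{j+1}$. If $t\in\Upsilon$ has length $\lambda+j$, put $j(t)=j$. The immediate successors of $t$ form a single block $G(t)$ with $2^{j(t)+1}$ members.

Put $C(s)=\{r\in\Upsilon;\ r\ge s\}$ and $Z=X_\Upsilon$. By the Lemma, $Z$ has the Schur property. The functional $\chi_e$ is now bounded for every $e\in\Upsilon$, since the nodes $s\le e$ form a hereditary chain with $\{r;\ r\ge e\}$ as a cell.

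`Step 1.` We show that the norm is Kadec. For hereditary $S$, let $\pi_S(t)$ be the longest $e\le t$ such that all nodes $s\le e$ lie in $S$. With $e=\pi_S(t)$, the coordinate of $P_S$ at the cell of $t$ is
$$\chi_e-\sum_{s\in S\cap G(e)}\chi_s.\tag{10}$$
Fix $x'\in c_{00}(\Upsilon)$. Let $E=\{t\wedge t';\ t,t'\in\operatorname{supp}x'\}$, which contains $\operatorname{supp}x'$, and put
$$\beta(y)=\sum_{e\in E}\Big(|\chi_e(y)|+\sum_{s\in G(e)}|\chi_s(y)|\Big).$$
We claim that
$$p_k(y)\le2\beta(y)+p_{m+k+1}(x'+y)-p_m(x')\qquad(y\in Z,\ k,m\in\mathbb N).\tag{11}$$

Again we may take $y$ finitely supported. Let $p_m(x')$ be attained at $S_0$, let $S'$ be hereditary of width at most $k$, and put $S_1=S_0\cup S'$. For $t\in\operatorname{supp}x'$, let $e_t$ be the shortest member of $E$ with $\pi_{S_1}(t)\le e_t\le t$. Add to $S_1$ all nodes $s\le e_t$, for all such $t$, and call the resulting hereditary set $S$.

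Each new node $s$ satisfies $s^-\notin E$, by the choice of $e_t$. Two distinct new nodes $s\le t$ and $s'\le t'$ cannot share a block, for then $s^-=t\wedge t'\in E$. So $S$ has width at most $m+k+1$. Also $\pi_S(t)=e_t$. Indeed, if $e_t<t$, the node following $e_t$ in $t$ is neither new nor in $S_1$.

By (10), the part of $P_Sy$ on the cells meeting $\operatorname{supp}x'$ has norm at most $\beta(y)$. Hence
$$\|P_S(x'+y)\|_1\ge\|P_Sx'\|_1+\|P_Sy\|_1-2\beta(y),$$
and (11) follows from (1).

Now let $(y_\alpha)$ be a weakly null net with $\|x+y_\alpha\|=\|x\|=1$. If we split the series (3) into two parts, both are weakly lower semicontinuous, and their sum is constant along the net $(x+y_\alpha)$. So each part converges to its value at $x$. In particular, $p_k(x+y_\alpha)\to p_k(x)$ for all $k$.

Given $k$ and $\varepsilon>0$, choose $m$ with $p_{m+k+1}(x)<p_m(x)+\varepsilon$, and then $x'$ with $p_{m+k+1}(x-x')<\varepsilon$. Since $\beta(y_\alpha)\to0$, (11) gives $\limsup_\alpha p_k(y_\alpha)\le3\varepsilon$. Thus $p_k(y_\alpha)\to0$ for all $k$, and
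$$\limsup_\alpha\|y_\alpha\|\le2\sum_{k>K}w_kp_k(x)\quad\text{for every }K.$$
So $\|y_\alpha\|\to0$, as required.

`Step 2.` We show that no equivalent norm is strictly convex. Put $\gamma_j=2^{-j}H_{2^{j+1}}$ and $\eta_j=\sum_{l\ge j}\gamma_l$, so that $\eta_j\to0$. By part (b) of the Lemma, the mean of the vectors $\delta_s$, $s\in G(t)$, is within $\gamma_{j(t)}$ of $\delta_t$. Hence the means of $\delta_r$ over the extensions $r$ of $t$ by $l$ letters converge, as $l\to\infty$, to a vector
$$u_t\in K_t:=\overline{\operatorname{co}}\{\delta_r;\ r\ge t\}.$$
We have $\|u_t-\delta_t\|\le\eta_{j(t)}$, and $u_t$ is the mean of the vectors $u_s$, $s\in G(t)$.

Let $|||\cdot|||$ be an equivalent norm, scaled so that $|||\cdot|||\le\|\cdot\|$. Put $M(t)=\sup_{r\ge t}|||u_r|||$. Given $t$ and $\varepsilon>0$, choose $r\ge t$ with $|||u_r|||>M(t)-\varepsilon$. By convexity, some immediate successor of $r$ has the same property. So we may also assume that $\eta_{j(r)}<\varepsilon$.

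Take a functional $\xi\le|||\cdot|||$ with $\xi(u_r)=|||u_r|||$. Then $\xi(\delta_r)>M(t)-2\varepsilon$. By part (b) of the Lemma, there is $s\in G(r)$ with $|\xi(\delta_q-\delta_r)|\le\gamma_{j(r)}<\varepsilon$ for all $q\ge s$. Hence $|||\cdot|||\ge M(t)-3\varepsilon$ on $K_s$.

Repeating this, we get $t_1<t_2<\cdots$ such that $|||\cdot|||\ge M(t_l)-1/l$ on $K_{t_{l+1}}$. Their union $t$ lies in $\Upsilon$. Since $M(t_l)\ge M(t)$, we have $|||\cdot|||\ge M(t)$ on $K_t$.

Let $s,s'$ be distinct members of $G(t)$. The vectors $u_s,u_{s'}\in K_t$ are distinct, because $\chi_s(u_s)=1$ and $\chi_s(u_{s'})=0$. Both have $|||\cdot|||$-norm at most $M(t)$. So $|||\cdot|||$ is constant on the segment joining them, and it is not strictly convex. ∎

In particular, $X\oplus_1Z$ is a Schur space with neither an equivalent Kadec norm nor an equivalent strictly convex norm.

**Remark 4.** (*Relations with earlier constructions*) The exhaustion argument in Step 2 of the last proof goes back to Day [D]. The use of tall trees against renormings is due to Haydon [H1, H2]. Our $\Lambda$ and $\Upsilon$ are versions of the tree of injections with co-infinite range and of the full finitely branching tree of height $\omega_1$. With such trees he separated the same rotundity properties among spaces $C_0(T)$. Talagrand [Ta] proved that the weak and norm Borel sets of $\ell_\infty$ differ. Haydon and Zizler [HZ] found a subspace of $\ell_\infty$ with no LUR norm and no copy of $\ell_\infty$.

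Schur spaces without the Radon–Nikodým property were constructed by Hagler [Hg] and by Bourgain and Rosenthal [BR]. Allowing $c_0$-like behaviour only on finite pieces of a tree is also a feature of Hagler's dual space. What we add is the scale (3) of widths. A subsequence of any sequence can be detected by doubling the width, whereas each functional is almost constant on most of a large block.

We do not know whether the space in Theorem 1 can be taken to be a dual space.
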